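# A Short Proof of Consistency for the Bayesian Comparison of Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the moment selection theorem of Chib, Shin and Simoni for marginal likelihoods based on the Exponentially Tilted Empirical Likelihood (ETEL). With probability tending to one, a correctly specified model is preferred to a misspecified one, and of two correctly specified models the one with more restrictions is preferred. We assume i.i.d. data, a compact space for the parameter of interest, and almost surely continuous moment functions with a square-integrable envelope. Correctly specified models must also satisfy standard identification, smoothness, covariance, rank and prior conditions. These are imposed on the augmented model, as in the published version of the theorem, and examples show that imposing them only before augmentation is not enough. The proof consists of one upper and one lower bound on the marginal likelihood. It uses no Bernstein–von Mises theorem, expansion of the likelihood, or pseudo-true value.

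## 1 Introduction

A moment condition model describes the distribution of $X$ only through equations $\mathbf E[g(X,\theta)]=0$. The ETEL of Schennach [2005] supplies a likelihood for such a model, and hence a marginal likelihood (ML). Chib, Shin and Simoni [2016], henceforth CSS, use the ML to decide which equations to impose. Their main result, stated in their Theorems 3.1 and 3.2, is that under regularity conditions this rule asymptotically rejects misspecified models and keeps as many valid restrictions as it can.

This paper derives that result from two inequalities. Let $\psi$ be the parameter of a model, $\pi$ its prior and $\mu(\psi)$ its vector of population moments, and let $Z_n$ be the ML multiplied by $n^n$. Up to factors that are bounded in probability,

$$
\pi\{\psi \text{ near } \psi_*:\ \|\mu(\psi)\|\le n^{-1/2}\}\ \lesssim\ Z_n\ \lesssim\ \int e^{-\sqrt n\,\|\mu(\psi)\|}\,\pi(d\psi). \tag{1.1}
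$$

The upper bound needs only i.i.d. data and a square-integrable envelope for $g$. The lower bound holds near a zero $\psi_*$ of $\mu$ at which the moment functions are almost surely continuous nearby and have nonsingular covariance. Both outer terms are nonrandom. They have order $n^{-k/2}$ in a regular model with $k$ parameters, while the right side is exponentially small in $\sqrt n$ under misspecification. The theorem follows by comparing these orders.

The argument dispenses with the exponential moments and pseudo-true values of CSS, and with differentiability of $g$. One point of interpretation must be stated at the outset. The 2016 draft writes its rank, covariance and prior conditions before the nuisance parameters of each model are added. Read in that way its theorem is false, as Section 4 shows. We impose these conditions after the parameters are added, as the published version [Chib, Shin and Simoni, 2018] does. We do not treat the Bernstein–von Mises (BvM) theorem itself, or the comparison of two misspecified models that was added in the published version.

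Previous work falls in two groups. The first concerns selection. The CSS draft contains no proofs. Chib, Shin and Simoni [2018] start from the identity of Chib [1995] and control the posterior ordinate by BvM theorems for correct and for misspecified models. Their BvM theorem for correct models also assumes that the log-ETEL is separated from its maximum away from the true value. Chib, Shin and Simoni [2026] give a more direct proof for linear instrumental variable regression, which still passes through local asymptotic normality and the posterior ordinate. Other criteria for moment models are studied by Andrews [1999], Hong and Preston [2012] and Inoue and Shintani [2018].

The second group supplies our tools. Closest in spirit is Ghosh and Chaudhuri [2019], who prove posterior consistency for Bayesian empirical likelihood by bounding the numerator and denominator of the posterior separately. Our use of the arithmetic–geometric mean inequality is weak duality for empirical likelihood [Owen, 2001]. Trial multipliers, and bounding the optimal multiplier by comparison with zero, are devices of Newey and Smith [2004]. The nondegeneracy step in our lower bound is a variant of one in Owen [1990]. Bounding integrated likelihoods by the Fubini, Markov and Jensen inequalities is standard; see Ghosal, Ghosh and van der Vaart [2000]. The simplification here comes from two choices. We point the trial multiplier along the *population* moment, which makes the upper bound a product of independent factors. We also use a quadratic minorant of the exponential that holds on the whole line, which removes the need to localize the multiplier.

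## 2 The setting

Let $x_1,\dots,x_n$ be observations of $X\sim P$, and let $g(x,\theta)\in\mathbb R^d$ be a measurable function, with $\theta\in\Theta\subset\mathbb R^p$. Write $G(x)=\sup_{\theta\in\Theta}\|g(x,\theta)\|$ and $u_+=\max(u,0)$. For nonnegative, possibly infinite $Y_n$, the notation $Y_n=O_p(a_n)$ means that $\limsup_n P^n(Y_n>Ca_n)\to0$ as $C\to\infty$.

Given moment vectors $h_1,\dots,h_n\in\mathbb R^d$, the ETEL is $\prod_i w_i$, where

$$
F(\lambda)=\frac1n\sum_{i=1}^n e^{\lambda'h_i},\qquad \widehat\lambda\in\arg\min_{\lambda\in\mathbb R^d}F(\lambda),\qquad w_i=\frac{e^{\widehat\lambda'h_i}}{nF(\widehat\lambda)}. \tag{2.1}
$$

The weights do not depend on the choice of minimizer. They are positive and, by the first-order condition, satisfy

$$
\sum_i w_i=1,\qquad \sum_i w_ih_i=0. \tag{2.2}
$$

When $F$ has no minimizer, no positive weights satisfy (2.2), and the ETEL is zero.

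## 3 Marginal Likelihood and Consistency Results

### 3.1 Moment Selection

A vector $c\in\{0,1\}^d$ with $|c|\ge p$ ones specifies the restrictions to be imposed. Each remaining restriction is relaxed by a free parameter, a step that CSS call augmentation. Let $J$ consist of the columns of the identity matrix $I_d$ at which $c$ is zero. The model $M_c$ has parameter

$$
\psi=(\theta,v)\in\Psi=\Theta\times\mathcal V,\qquad k=\dim\psi=p+d-|c|,
$$

and moments

$$
h(x,\psi)=g(x,\theta)-Jv,\qquad \mu(\psi)=\mathbf E[h(X,\psi)].
$$

Here $\mathcal V$ is a closed subset of $\mathbb R^{d-|c|}$. This includes both choices made by CSS, the whole space and a compact set.

Compute the weights (2.1) from $h_i=h(x_i,\psi)$, and let $R_n(\psi)=\prod_i nw_i$ be $n^n$ times the ETEL. For a prior probability $\pi$ on $\Psi$, the ML is

$$
m(x^{(n)};M_c)=n^{-n}Z_n,\qquad Z_n=\int_\Psi R_n(\psi)\,\pi(d\psi). \tag{3.1}
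$$

The factor $n^{-n}$ is common to all models, so it suffices to compare the values of $Z_n$.

**Definition 3.1** (Misspecified model). *The model $M_c$ is misspecified if $\mu$ has no zero in $\Psi$.*

This is Definition 3.1 of CSS, applied to $M_c$.

### 3.2 Consistency

The first assumption is common to all models.

**Assumption 1.** *(a) The observations are i.i.d.; (b) $\Theta$ is compact; (c) at each $\theta\in\Theta$, $g(X,\cdot)$ is continuous with probability one; (d) $\sigma^2:=\mathbf E[G(X)^2]<\infty$.*

The next two concern a correctly specified model.

**Assumption 2.** *(a) $\mu$ has a unique zero $\psi_*$, which is interior to $\Psi$; (b) $\mathbf E[h(X,\psi_*)h(X,\psi_*)']$ is nonsingular; (c) $\mu$ is differentiable at $\psi_*$; (d) on a neighborhood of $\psi_*$, $\pi$ has a Lebesgue density bounded away from zero and infinity.*

**Assumption 3.** *The Jacobian of $\mu$ at $\psi_*$ has full column rank $k$.*

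These follow from the assumptions of CSS, applied to $h$ and $\psi$:

| Here | In CSS |
|---|---|
| 1 | 2(a)–(d), where a moment of order greater than two is required |
| 2(a) | 1 and 3(a) |
| 2(b) | 2(e) |
| 2(c) | 3(b), by differentiation under the expectation |
| 2(d) | 4, understood as a continuous, positive prior density |
| 3 | 3(c), understood as full column rank |

Full column rank is also needed for the limiting covariance matrix in Chib, Shin and Simoni [2018, Theorem 2.1] to exist. Assumptions 5 and 6 of CSS and their prior condition at the pseudo-true value are not used.

The first theorem compares two correctly specified models, which need not be nested.

**Theorem 3.1.** *Let Assumption 1 hold. Suppose that $M_{c_1}$ and $M_{c_2}$ satisfy Assumption 2 and that $M_{c_1}$ satisfies Assumption 3. If $|c_1|<|c_2|$, then*

$$
\lim_{n\to\infty}P^n\left(\log m(x^{(n)};M_{c_1})<\log m(x^{(n)};M_{c_2})\right)=1.
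$$

The second theorem compares a correctly specified model with a misspecified one.

**Theorem 3.2.** *Let Assumption 1 hold. Suppose that $M_{c_1}$ satisfies Assumption 2 and that $M_{c_2}$ is misspecified. Then, for any prior in $M_{c_2}$,*

$$
\lim_{n\to\infty}P^n\left(\log m(x^{(n)};M_{c_1})>\log m(x^{(n)};M_{c_2})\right)=1.
$$

Only the population moment has to be differentiable. The theorems therefore allow indicator moment functions, such as those of quantile regression, when the stated assumptions hold.

### 3.3 Bounds on the Marginal Likelihood

Both theorems rest on the following precise form of (1.1). All proofs are in the Appendix.

**Lemma 3.1** (Upper bound). *Under Assumption 1(a) and (d), for every model and every prior,*

$$
Z_n=O_p(I_n),\qquad\text{where } I_n=\int_\Psi e^{-\sqrt n\,\|\mu(\psi)\|}\,\pi(d\psi).
$$

**Lemma 3.2** (Lower bound). *Under Assumptions 1 and 2(a)–(b), there is a neighborhood $N$ of $\psi_*$ with the following property. Let $B_n=\{\psi\in N:\|\mu(\psi)\|\le n^{-1/2}\}$. If $\pi(B_n)>0$ for all $n$, then*

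$$
1/Z_n=O_p\big(1/\pi(B_n)\big).
$$

## 4 Examples

This section is not needed for the proofs. It shows why the rank, prior and covariance conditions must refer to the augmented model. Each example satisfies Assumptions 1–4 as worded in the CSS draft, with those three conditions placed on $g$ and $\theta$ only, and yet the conclusion of Theorem 3.1 fails. Throughout, $\theta_*=0$ and the prior of $\theta$ is uniform on $\Theta=[-1,1]^p$. The prior of $v$ is independent of $\theta$, and is standard normal unless stated otherwise.

### 4.1 The rank condition

Let $p=2$, $X\sim\mathcal N(0,I_4)$ and

$$
g(X,\theta)=X+(f(\theta),0,\theta_1,\theta_2)',\qquad f(\theta)=(\theta_2^2-\theta_1^2)_+^2+\theta_1^{10}.
$$

The function $f$ is continuously differentiable and vanishes only at the origin, and $\mathbf E[\partial g/\partial\theta']$ has rank $p$. Take $c_1=(1,1,0,0)$ and $c_2=(1,1,1,0)$.

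In $M_{c_1}$ we have $\mu=(f,0,\theta_1-v_1,\theta_2-v_2)'$. With $\varepsilon=n^{-1/2}/2$, the set $B_n$ eventually contains

$$
\{|\theta_2|\le|\theta_1|\le\varepsilon^{1/10},\ \|v-\theta\|\le\varepsilon\}.
$$

The prior mass of this set has order $\varepsilon^{11/5}$, so $1/Z_n=O_p(n^{11/10})$ by Lemma 3.2.

In $M_{c_2}$ we have $\mu=(f,0,\theta_1,\theta_2-v)'$. Treating the cases $|\theta_1|\le|\theta_2|/2$ and $|\theta_1|>|\theta_2|/2$ separately gives $f+|\theta_1|\ge\theta_2^4/2$. Hence $\|\mu\|$ is at least a constant times $\theta_2^4+|\theta_1|+|\theta_2-v|$, and $Z_n=O_p(n^{-1/8-1/2-1/2})$ by Lemma 3.1.

Since $9/8>11/10$, the model with fewer restrictions is selected with probability tending to one.

### 4.2 The prior of the nuisance parameter

Let $p=1$, $X\sim\mathcal N(0,I_3)$ and $g(X,\theta)=X-\theta(1,1,1)'$. Take $c_1=(1,0,0)$ and $c_2=(1,1,0)$. In $M_{c_1}$, give $v\in\mathbb R^2$ a density proportional to $\|v\|^{-3/2}e^{-\|v\|}$. Then $\pi(B_n)$ is at least a constant times $n^{-1/2}n^{-1/4}$, so $1/Z_n=O_p(n^{3/4})$. In $M_{c_2}$, Lemma 3.1 gives $Z_n=O_p(n^{-1})$. Again the model with fewer restrictions is selected.

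### 4.3 The covariance condition

Take the previous example with normal priors for $v$. Append a fourth moment function $g_4\equiv1$, and relax it in both models. Then $\mathbf E[g(X,0)g(X,0)']=I_4$. However, (2.2) forces the last coordinate of $v$ to equal one, so both marginal likelihoods are zero.

## Appendix: Proofs

Apart from textbook facts, we use one published result, the uniform law of large numbers [Newey and McFadden, 1994, Lemma 2.4]. Suppose that the data are i.i.d., $T$ is compact, $a(X,\cdot)$ is continuous at each $t\in T$ with probability one, and $\mathbf E[\sup_{t\in T}\|a(X,t)\|]<\infty$. Then $\mathbf E[a(X,t)]$ is continuous in $t$, and $n^{-1}\sum_i a(x_i,t)$ converges to it in probability, uniformly on $T$.

### A.1 Proof of Lemma 3.1

The event $A_n=\{\max_i G(x_i)\le\sqrt n/2\}$ has probability tending to one, because

$$
P^n(A_n^c)\le nP(G>\sqrt n/2)\le4\,\mathbf E\big[G^2\,1\{G>\sqrt n/2\}\big]\to0.
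$$

Fix $\psi$ and a unit vector $s$ with $s'\mu(\psi)=\|\mu(\psi)\|$. Put

$$
t_i=s'g(x_i,\theta)/\sqrt n,\qquad b=s'Jv/\sqrt n.
$$

Suppose that $A_n$ occurs and $R_n(\psi)>0$. Then $|t_i|\le1/2$, and $\sum_iw_it_i=b$ by (2.2). The arithmetic–geometric mean inequality gives

$$
R_n(\psi)\prod_i(1+t_i)=\prod_i nw_i(1+t_i)\le\Big(\sum_iw_i(1+t_i)\Big)^n=(1+b)^n\le e^{nb}.
$$

The polynomial $1-t+2t^2$ is positive on $\mathbb R$, and is at least $1/(1+t)$ for $t\ge-1/2$. Thus, for every sample,

$$
R_n(\psi)1_{A_n}\le e^{nb}\prod_i(1-t_i+2t_i^2).
$$

The factors are i.i.d., so

$$
\mathbf E[R_n(\psi)1_{A_n}]\le\exp\big(nb-n\mathbf E[t_1]+2n\mathbf E[t_1^2]\big)\le\exp\big(2\sigma^2-\sqrt n\,\|\mu(\psi)\|\big).
$$

Integrating over $\psi$ gives $\mathbf E[Z_n1_{A_n}]\le e^{2\sigma^2}I_n$. Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 3.2

For each unit vector $s$, the variable $s'h(X,\psi_*)$ has mean zero and positive variance, so $\mathbf E[(s'h(X,\psi_*))_+^2]>0$. Apply the uniform law to $(s'h(X,\psi))_+^2$, with $s$ in the unit sphere and $\psi$ in a closed ball around $\psi_*$. The limit is continuous and the sphere is compact. Hence there are $\kappa>0$ and a smaller ball $N$ such that, with probability tending to one,

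$$
\frac1n\sum_i\big(\lambda'h(x_i,\psi)\big)_+^2\ge2\kappa\|\lambda\|^2\qquad\text{for all }\lambda\in\mathbb R^d,\ \psi\in N. \tag{A.1}
$$

Work on this event, take $\psi\in N$, and write $\bar h=\bar h(\psi)=n^{-1}\sum_ih(x_i,\psi)$. Since $e^u\ge1+u+u_+^2/2$ for every real $u$,

$$
F(\lambda)\ge1-\|\lambda\|\,\|\bar h\|+\kappa\|\lambda\|^2.
$$

Therefore $F$ attains its minimum, and $F(\widehat\lambda)\le F(0)=1$ forces $\|\widehat\lambda\|\le\|\bar h\|/\kappa$. By (2.1),

$$
\log R_n(\psi)=n\widehat\lambda'\bar h-n\log F(\widehat\lambda)\ge-n\|\bar h\|^2/\kappa.
$$

Jensen's inequality now gives

$$
Z_n\ge\pi(B_n)\,e^{-T_n/\kappa},\qquad T_n=\frac1{\pi(B_n)}\int_{B_n}n\|\bar h(\psi)\|^2\,\pi(d\psi).
$$

For $\psi\in B_n$, the unconditional expectation satisfies

$$
\mathbf E\big[n\|\bar h(\psi)\|^2\big]=n\|\mu(\psi)\|^2+\operatorname{tr}\operatorname{Var}g(X,\theta)\le1+\sigma^2.
$$

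So $\mathbf E[T_n]\le1+\sigma^2$ and $T_n=O_p(1)$, which proves the lemma. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

It remains to estimate the nonrandom quantities $\pi(B_n)$ and $I_n$. The function $\mu$ is continuous, $\Theta$ is compact, and $\|\mu(\psi)\|\ge\|v\|-\sigma$. Consequently, $\|\mu\|$ is bounded away from zero on every closed subset of $\Psi$ that contains no zero of $\mu$.

*(i) A model satisfying Assumption 2.* Differentiability gives $L>0$ such that $\|\mu(\psi)\|\le L\|\psi-\psi_*\|$ near $\psi_*$. For large $n$, the set $B_n$ thus contains the ball of radius $1/(L\sqrt n)$ around $\psi_*$. Its prior mass is at least a constant times $n^{-k/2}$, and Lemma 3.2 yields

$$
1/Z_n=O_p(n^{k/2}). \tag{A.2}
$$

*(ii) A model satisfying Assumptions 2 and 3.* The Jacobian is injective. Hence there are $a,C>0$ and an open ball $U$ around $\psi_*$ on which $\|\mu(\psi)\|\ge a\|\psi-\psi_*\|$ and the prior density is at most $C$. On $\Psi\setminus U$ we have $\|\mu\|\ge\delta$ for some $\delta>0$. Therefore

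$$
I_n\le C\int_{\mathbb R^k}e^{-a\sqrt n\|u\|}\,du+e^{-\delta\sqrt n}=O(n^{-k/2}),
$$

and Lemma 3.1 yields

$$
Z_n=O_p(n^{-k/2}). \tag{A.3}
$$

*(iii) A misspecified model.* Here $\|\mu\|\ge\delta>0$ on all of $\Psi$, and Lemma 3.1 yields

$$
Z_n=O_p(e^{-\delta\sqrt n}). \tag{A.4}
$$

Write $m_j$ and $k_j$ for the ML and the dimension of $M_{c_j}$. In Theorem 3.1, apply (A.3) to $M_{c_1}$ and (A.2) to $M_{c_2}$. Since $k_1-k_2=|c_2|-|c_1|>0$,

$$
m_1/m_2=O_p\big(n^{-(|c_2|-|c_1|)/2}\big)=o_p(1).
$$

In Theorem 3.2, apply (A.2) to $M_{c_1}$ and (A.4) to $M_{c_2}$:

$$
m_2/m_1=O_p\big(n^{k_1/2}e^{-\delta\sqrt n}\big)=o_p(1).
$$

In each case the denominator is positive with probability tending to one, by (A.2). This proves both theorems. ∎
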